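# Model-Free Community Detection Guarantees for Node2Vec with Tied Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Node2vec is often described as a spectral method in disguise, and existing guarantees for the minimizers of its loss assume a random graph model. We determine what the loss optimizes on an arbitrary graph when the center and context vectors are tied. In dimension $d$, the minimum loss exceeds an explicit constant by an amount comparable to the minimum, over partitions into $2d$ parts, of the cut plus a penalty for imbalance. The comparison loses no square root, and its constant depends only on the number of negative samples per dimension. Every embedding with small excess loss concentrates on the vertices of a cross-polytope and encodes such a partition. Consequently, $k$-means applied to a minimizer recovers $2d$ balanced communities with small cut $\varphi$ and internal conductance $\gamma$ up to an error of optimal order $\varphi/\gamma$, with no eigenvalue gap. This covers graphs on which spectral clustering does no better than guessing, and block models of any constant within-community degree above one when edges between communities are sufficiently rare.

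## 1 Introduction

A standard way to find communities in a network is to give each node a vector and then cluster the vectors. For spectral clustering, this procedure has a theory which needs no generative model. Cheeger's inequality and its higher-order versions relate the eigenvectors of any graph to its sparse cuts (Lee et al., 2014). This relation loses a square root, and there are graphs on which the eigenvectors miss the best cut (Guattery and Miller, 1998).

DeepWalk (Perozzi et al., 2014) and node2vec (Grover and Leskovec, 2016) learn their vectors from random walks. With negative sampling, they minimize a logistic loss which separates pairs of nodes seen together on a walk from pairs drawn independently. Much of the analysis of these methods replaces that problem by a matrix factorization, which suggests that they share the strengths and weaknesses of spectral clustering.

Davison, Morgan and Ward (2023), henceforth DMW, stressed that this replacement is not justified in low dimension, and studied the minimizers of the logistic loss itself. They proved weakly consistent community recovery in block models whose degree grows faster than $\log n$, when the dimension matches the rank of a population matrix. They treated both the unconstrained model and the *tied* model, in which the center and context vectors of a node are equal. The tied loss is also used by first-order LINE (Tang et al., 2015) and unsupervised GraphSAGE (Hamilton et al., 2017). In the planted partition model, DMW found that its population minimizer separates the communities only if they are assortative.

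This leaves open what the loss optimizes on a general graph, and whether it can achieve anything that eigenvectors cannot. We answer both questions for the tied model.

### 1.1 Summary of main results

Our main result is that minimizing the tied loss is equivalent, up to a constant factor, to finding a best balanced partition. The simplest case reads as follows.

**Theorem 1 (Informal).** *Take any graph, and let $u_i\in\mathbb R$ minimize the tied node2vec loss in dimension one, with window one and one negative sample. For a set $S$ of nodes, put*
$$\Phi(S)=(\text{fraction of edges between }S\text{ and }S^c)+\big(\mathrm{vol}(S)-\mathrm{vol}(S^c)\big)^2,$$
*where the total volume is one. Then $\widehat S=\{i:u_i>0\}$ satisfies $\Phi(\widehat S)\le C\min_S\Phi(S)$ for an absolute constant $C$. When this minimum is small, the $u_i$ are close to $\pm\sqrt{\log 3}$ in mean square.*

The proof writes the loss as a constant plus four nonnegative terms. Three of them ask that the embedding be smooth along edges with rows of a fixed length, isotropic, and centered. The fourth measures the difference between the logistic function and a quadratic, and it forces any two vectors to be nearly parallel or nearly orthogonal. The loss therefore performs its own rounding.

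Our contributions are the following.

i) We prove the equivalence for every graph, dimension, window and choice of walk parameters. The constant depends only on the ratio of the number of negative samples to the dimension.

ii) We deduce a recovery guarantee of optimal order under a conductance assumption alone. It separates node2vec from spectral clustering. It also applies to the giant component of a block model of bounded degree, a regime which DMW list as future work.

iii) We show that the dimension can dictate the number of clusters in the embedding. Large planar graphs of bounded degree always produce $2d$ tight clusters. A planted partition whose number of communities is a multiple of $2d$ is merged into exactly $2d$ groups.

The results concern tied embeddings with unigram exponent one. Like those of DMW, they describe embeddings of small loss, and do not assert that gradient descent finds them.

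Section 2 sets up the problem, and Section 3 states the general results. Section 4 applies them to particular families of graphs, and Section 5 discusses what remains open. Proofs are in the Supplemental Materials.

### 1.2 Related Works

The factorization view of negative sampling is due to Levy and Goldberg (2014) and, for graphs, to Qiu et al. (2018). Zhang and Tang (2024) and Barot et al. (2021) prove recovery guarantees for such factorizations in block models. Kojaku et al. (2024) linearize the factorized matrix and argue that node2vec is equivalent to the normalized Laplacian embedding. Proposition 5 shows that this equivalence can fail completely for minimizers of the tied loss.

The loss itself is studied under graphons by Davison and Austern (2023), and under block models by DMW. Harker and Bhaskara (2024) analyze gradient descent for softmax DeepWalk on block models of polynomial degree. Chen et al. (2026) obtain weak consistency from link prediction training in dense block models. We are not aware of an earlier comparison between the negative sampling loss and optimal cuts on arbitrary graphs.

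Model-free guarantees are known for quadratic objectives. For spectral clustering, Peng et al. (2017) and Macgregor and Sun (2022) bound the error by the cut divided by a Laplacian eigenvalue, up to factors depending on the number of clusters. Internal conductance $\gamma$ bounds that eigenvalue below only by order $\gamma^2$. HaoChen et al. (2021) obtain a similar squared dependence for the spectral contrastive loss. Our bound is linear in $1/\gamma$.

Several of our ideas have precedents. Ehler and Okoudjou (2012) compare the kernel $|\langle x,y\rangle|^p$, $0<p<2$, with its quadratic counterpart to show that its energy on the sphere is minimized on a signed orthonormal basis; see also Bilyk et al. (2021). We use the same comparison, with vectors of unrestricted length. Our stability lemma is close in spirit to the orthogonalization theorem of de la Salle (2022), though we prove it directly. Adding a potential with isolated wells to a Dirichlet energy is a known way to approximate cuts (Bertozzi and Flenner, 2012). Here the negative samples create the wells.

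Other contrastive losses have different minimizers. These include the uniform distribution for the limiting softmax loss (Wang and Isola, 2020), and a flexible family for the sigmoid loss with trainable temperature and bias (Bangachev et al., 2025).

## 2 Framework

We describe a network by a finite set $\mathcal V$ and a symmetric probability distribution $P$ on $\mathcal V\times\mathcal V$. Its marginal is $\mu$, with all $\mu_i>0$, and we call $\mu(S)$ the volume of $S$. The basic example is the *edge law* of a graph with edge set $E$. It puts mass $1/(2|E|)$ on each directed edge, so that $\mu_i=\deg(i)/(2|E|)$.

### 2.1 Measures of community structure

For a labeling $c$ of the nodes, let $\mathrm{cut}(c)=P\{(i,j):c(i)\ne c(j)\}$. For two labelings with the same label set, let
$$\mathrm{err}(c,z)=\min_\tau\ \mu\{i:c(i)\neq\tau(z(i))\},$$
where $\tau$ ranges over permutations of the labels.

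We mostly use the labels $[\pm d]=\{\pm1,\dots,\pm d\}$. For $a\in\{1,\dots,d\}$, put
$$m_a=\mu(c=a)+\mu(c=-a),\qquad \Delta_a=\mu(c=a)-\mu(c=-a).$$
With $\omega(t)=\min\{|t|,t^2\}$, define
$$\Phi(c)=\mathrm{cut}(c)+\frac1d\sum_{a=1}^d\omega(dm_a-1)+\sum_{a=1}^d\Delta_a^2,\qquad \Phi^*=\min_c\Phi(c).\tag{1}$$
The last two terms vanish exactly when all $2d$ classes have equal volume. For $d=1$ this is the quantity in Theorem 1.

Let $\gamma\in(0,1]$ and $\eta\geq0$. We call a partition $\mathcal C_1,\dots,\mathcal C_\kappa$ of $\mathcal V$ *$(\gamma,\eta)$-cohesive* if, for all $k$ and all $S\subseteq\mathcal C_k$,
$$P\big(S\times(\mathcal C_k\setminus S)\big)\ge\gamma\big(\min\{\mu(S),\mu(\mathcal C_k\setminus S)\}-\eta\,\mu(\mathcal C_k)\big).\tag{2}$$
For $\eta=0$, each community has internal conductance at least $\gamma$. A positive $\eta$ permits small, weakly attached pieces such as dangling trees.

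We write $\mathrm{SBM}(n,\kappa,\tilde p,\tilde q,\rho_n)$ for the random graph with $\kappa$ blocks of size $n/\kappa$ and independent edges. The edge probability is $\rho_n\tilde p$ within blocks and $\rho_n\tilde q$ between them.

### 2.2 Obtaining embeddings from node2vec

Run the node2vec walk $(X_t)$, with any parameters $p$ and $q$, from a stationary law of the chain it induces on directed edges. For a window $W$, let $P$ be the symmetrized law of $(X_0,X_T)$, with $T$ uniform on $\{1,\dots,W\}$. When $q=1$ the uniform law on directed edges is stationary, and $W=1$ then gives the edge law.

For each positive pair, $L$ negative samples are drawn from $\mu$. This is the unigram distribution with exponent one, and when $\mu$ is uniform the exponent is irrelevant. Write $\ell(t)=\log(1+e^t)$ and $\sigma=\ell'$. For a matrix $U$ with rows $u_i\in\mathbb R^d$, the expected loss per positive pair is
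$$\mathcal L(U)=\sum_{i,j}P_{ij}\,\ell(-\langle u_i,u_j\rangle)+L\sum_{i,j}\mu_i\mu_j\,\ell(\langle u_i,u_j\rangle).\tag{3}$$
In contrast to DMW, we count samples with multiplicity, keep the terms $i=j$, and impose no bound on the rows. A minimizer exists because $\mathcal L(U)\ge L\mu_i^2\ell(\|u_i\|^2)$ for every $i$.

We allow any real $L>0$, and set
$$\lambda=\frac Ld,\qquad s=r^2=\log\Big(1+\frac2\lambda\Big),\qquad \mathcal L_0=\ell(-s)+L\log2+\lambda\log\cosh\frac s2 .$$
The *excess loss* is $\mathcal E(U)=\mathcal L(U)-\mathcal L_0$. The constant $\mathcal L_0$ does not depend on the graph.

### 2.3 Using embeddings for community detection

We cluster by volume-weighted $k$-means with $k=2d$, whose objective is $\sum_i\mu_i\|u_i-x_{\hat c(i)}\|^2$. By a *$k$-means labeling* we mean the labeling $\hat c$ of any solution whose objective is at most twice the minimum.

## 3 Results

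Throughout, $X\lesssim Y$ means $X\le CY$ for a constant $C$ depending **only on $\lambda$**. In particular, $C$ does not depend on the graph, the walk or the window, and it is absolute when $L=d$. For an orthonormal basis $f_1,\dots,f_d$ we write $f_{-a}=-f_a$. The $2d$ points $rf_b$ are then the vertices of a cross-polytope.

### 3.1 Distribution of the embeddings

**Theorem 2.** *The following hold for every $P$, $d$ and $L$.*

*(a) For every $U$ there are an orthonormal basis $f_1,\dots,f_d$ and a labeling $c:\mathcal V\to[\pm d]$, with $c(i)$ maximizing $\langle u_i,f_b\rangle$ over $b$, such that*
$$\sum_i\mu_i\,\omega\big(\|u_i-rf_{c(i)}\|\big)+\Phi(c)\lesssim\mathcal E(U).$$

*(b) For every labeling $c:\mathcal V\to[\pm d]$ there is an embedding $U$, with rows of norm at most $2r$, such that $\mathcal E(U)\lesssim\Phi(c)$.*

*Consequently*
$$\Phi^*\lesssim\min_U\mathcal E(U)\lesssim\Phi^*,$$
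*and the labeling attached to any minimizer satisfies $\Phi(c)\lesssim\Phi^*$.*

This is a Cheeger-type inequality with no square root and, for fixed $\lambda$, no dependence on the number of parts. Part (a) applies to every embedding, so the loss reached by any optimizer certifies the quality of the partition it has found. By part (b), the conclusion for minimizers also holds under a constraint $\|u_i\|\le R$ with $R\ge2r$.

When the excess loss is small, the partition can be found by $k$-means.

**Theorem 3.** *There is $\varepsilon_0=\varepsilon_0(\lambda)>0$ with the following property. Let $U$ be a stationary point of $\mathcal L$ with $\mathcal E(U)\le\varepsilon_0/d^2$, and let the basis and $c$ be as in Theorem 2(a). Then*
$$\max_i\|u_i\|\lesssim1,\qquad\sum_i\mu_i\|u_i-rf_{c(i)}\|^2\lesssim\mathcal E(U).$$
*Moreover, after renaming its labels, every $k$-means labeling satisfies $\mu(\hat c\neq c)+\Phi(\hat c)\lesssim\mathcal E(U)$.*

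### 3.2 Guarantees for community detection

**Theorem 4.** *Let $\mathcal C_1,\dots,\mathcal C_\kappa$ be a $(\gamma,\eta)$-cohesive partition, with labeling $z$. Let $U^*$ minimize $\mathcal L$, and let $c$ be its labeling from Theorem 2(a).*

*(a) Whatever the number and volumes of the communities, there is a map $b:\{1,\dots,\kappa\}\to[\pm d]$ such that*
$$\mu\{i:c(i)\ne b(z(i))\}\lesssim\Phi^*/\gamma+\eta.$$

*(b) Suppose $\kappa=2d$, name the communities by $[\pm d]$, and put $\varphi=\Phi(z)$. For equal volumes, $\varphi=\mathrm{cut}(z)$. There is $\varepsilon_1=\varepsilon_1(\lambda)>0$ such that, if $\varphi\le\varepsilon_1/d^2$, every $k$-means labeling of $U^*$ satisfies*
$$\mathrm{err}(\hat c,z)\lesssim\varphi/\gamma+\eta.$$

*(c) If $\kappa=d$ and the volumes are equal, then*
$$\mathrm{err}(|c|,z)\lesssim\big(\mathrm{cut}(z)+1/\kappa\big)/\gamma+\eta.$$

Part (a) says that cohesive communities may be merged, but are hardly split when $\Phi^*$ is small. Part (c) allows the number of communities to grow while the cut stays a small constant.

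**Remark 1 (The order $\varphi/\gamma$ is optimal).** Let $x\le1/4$ and $\gamma\le1/2$. Take four nodes of volumes $\frac12-x,\ x,\ x,\ \frac12-x$. Put $P_{ij}=P_{ji}=\gamma x$ for $i\in\{1,4\}$ and $j\in\{2,3\}$, and place the remaining mass on the diagonal. The partitions $12|34$ and $13|24$ are both balanced and $(\gamma,0)$-cohesive, with cut $\varphi=4\gamma x$. They differ on volume $2x$, so any estimator has error at least $\varphi/(4\gamma)$ for one of them.

**Remark 2 (Computation).** Under the Small-Set Expansion Hypothesis, it is NP-hard, for arbitrarily small $\epsilon$, to distinguish the following two cases (Raghavendra et al., 2012, Theorem 3.5 and Corollary 3.6). In the first, some set of volume $1/2$ has conductance $O(\epsilon)$. In the second, every set of volume between $1/10$ and $1/2$ has conductance $\Omega(\sqrt\epsilon)$. For $d=1$ these give $\Phi^*=O(\epsilon)$ and $\Phi^*=\Omega(\sqrt\epsilon)$. By Theorem 2, approximating $\min\mathcal E$ within any constant factor is then NP-hard under the same hypothesis.

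## 4 Examples

In this section $P$ is the edge law, and $d$ and $L$ are fixed. The first example separates node2vec from spectral clustering, using a symmetry argument in the style of Guattery and Miller (1998).

**Proposition 5.** *For an integer $t\geq2$, take two copies of the torus graph $(\mathbb Z/t^5\mathbb Z)^2$ as the communities. Join the two copies of each site whose coordinates are both multiples of $t^3$. Then, as $t\to\infty$:*

*(a) For $d=1$, every $k$-means labeling of every minimizer of $\mathcal L$ has error $O(1/t)$.*

*(b) For $K=o(\sqrt t)$ and large $t$, every two-class labeling which is a function of the rows of the bottom $K$ eigenvectors of the normalized Laplacian has error $1/2$.*

Next we turn to bounded degree. Specially designed algorithms are known to detect communities in this regime (Massoulié, 2014; Mossel et al., 2018). Minimizers of the tied loss succeed as soon as the blocks have giant components and the edges between blocks are sufficiently rare.

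**Corollary 6.** *Let $\kappa=2d$, $\tilde p>1$ and $\delta>0$. There is $q_0>0$ such that the following holds for each $\tilde q\in(0,q_0]$, with probability tending to one. On the largest component of $\mathrm{SBM}(n,\kappa,\tilde p,\tilde q,\kappa/n)$, every $k$-means labeling of every minimizer of $\mathcal L$ has error at most $\delta$.*

DMW also ask about estimating the number of communities from the embedding. The last two results show that counting its clusters can fail in either direction.

**Corollary 7.** *Take any sequence of planar graphs of bounded degree, without isolated nodes, whose sizes tend to infinity. Examples are paths, cycles and square grids. Up to orthogonal transformations, the $\mu$-weighted distribution of the rows of any minimizer converges in the 2-Wasserstein distance to the uniform distribution on the $2d$ points $rf_b$.*

**Proposition 8.** *Consider $\mathrm{SBM}(n,\kappa,\tilde p,\tilde q,\rho_n)$ with $\tilde p>\tilde q$, $n\rho_n\to\infty$ and $L\ge1$, where $\kappa$ is a fixed multiple of $2d$. Put*
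$$\theta=\frac{\tilde p-\tilde q}{\tilde p+(\kappa-1)\tilde q},\qquad L'=\frac{L+1-\theta}{\theta},\qquad r'=\sqrt{\log(1+2d/L')}.$$
*Fix $R\geq r'$, and let $U^*$ minimize $\mathcal L$ among embeddings with rows of norm at most $R$. Then there are a random orthonormal basis and a random $\frac{\kappa}{2d}$-to-one map $b$ from the blocks onto $[\pm d]$ such that*
$$\frac1n\sum_i\|u_i^*-r'f_{b(z(i))}\|^2\to0\quad\text{in probability}.$$

Thus dimension $\kappa/2$ already separates $\kappa$ planted communities, whereas the population matrix of DMW has rank $\kappa-1$. In each smaller dimension with $2d\mid\kappa$, distinct communities receive the same limiting vector.

## 5 Conclusion and Future Work

We have shown that the excess loss of tied node2vec is equivalent to a balanced partitioning objective on every graph. This gives community detection guarantees without a model or an eigenvalue gap. It also shows that tight clusters in an embedding need not be evidence of communities.

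Tying the embeddings matters. On the cycle of length $n$, untied vectors on circles in $\mathbb R^3$ can realize
$$\langle u_i,v_j\rangle=K-K^4\big(1-\cos(2\pi(i-j)/n)\big),\qquad K=n^{1/4}.$$
Every edge then has score $K-o(1)$, while all but an $O(K^{-3/2})$ fraction of pairs have score at most $-K$. The loss tends to zero with no collapse onto finitely many points, so the untied model needs a different description.

Other open problems are the case of general unigram exponents on irregular graphs, and the best dependence of our constants on $\lambda$. In view of Remark 2, it would also be valuable to find conditions under which gradient descent reaches a small excess loss.

---

# Supplemental Materials

## A Additional Notation

Let $h(t)=\log\cosh(t/2)$, so that
$$\ell(t)=\log2+t/2+h(t),\qquad |t|/2-\log 2\le h(t)\le|t|/2,\qquad 0\le h''=\ell''\le1/4 .$$
For $t\ge0$ let $G(t)=\sqrt{h(t)}$, and put $g_*=G(s)$.

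For $x\in\mathbb R^d$ let $g(x)=G(\|x\|^2)$ and $e(x)=x/\|x\|$, where $e(0)$ is any fixed unit vector. We abbreviate $g_i=g(u_i)$, $e_i=e(u_i)$ and $\bar u=\sum_i\mu_iu_i$. Define
$$\begin{aligned}
A(x,y)&=\ell(-\langle x,y\rangle)-\ell(-s)+\lambda g_*\big(g(x)+g(y)-2g_*\big),\\
B(x,y)&=h(\langle x,y\rangle)-g(x)g(y)\langle e(x),e(y)\rangle^2,\\
M(U)&=\frac d{g_*}\sum_i\mu_i\,g_i\,e_ie_i^T .
\end{aligned}$$

For unit vectors $x,y$, put
$$D(x,y)=\sqrt{1-\langle x,y\rangle^2}=\tfrac1{\sqrt2}\|xx^T-yy^T\|_F,\qquad K(x,y)=D(x,y)^2\big(1-D(x,y)^2\big).$$
The second expression for $D$ shows that it satisfies the triangle inequality.

The function $\omega$ is 2-Lipschitz, and $\omega(t_1+\dots+t_k)\le k^2\sum_j\omega(t_j)$.

## B Proof of Theorems 2 and 3

### B.1 Proof overview

1. We express $\mathcal E(U)$ exactly in terms of $A$, $B$, $M(U)$ and $\bar u$ (Proposition S1).
2. We show that $A$ and $B$ are nonnegative, with quantitative lower bounds (Lemma S2).
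3. We use a dimension-free stability result (Lemma S5) to find the basis, and then bound the cut and the imbalance.
4. For the converse, we place the classes of a labeling on a cross-polytope and recenter it.

Lemmas S4 and S5 do not involve the graph, and are proved in Appendix D.

### B.2 Decomposing the loss

**Proposition S1.** *For every $U$,*
$$\mathcal E(U)=\sum_{i,j}P_{ij}A(u_i,u_j)+L\sum_{i,j}\mu_i\mu_jB(u_i,u_j)+\frac{\lambda g_*^2}{d}\|M(U)-I\|_F^2+\frac L2\|\bar u\|^2.\tag{S1}$$

*Proof.* Let $\bar g=\sum_i\mu_ig_i$ and $M=M(U)$, so that $\operatorname{tr}M=d\bar g/g_*$. Then
$$L\sum_{i,j}\mu_i\mu_jg_ig_j\langle e_i,e_j\rangle^2=\frac{\lambda g_*^2}{d}\operatorname{tr}M^2=\frac{\lambda g_*^2}{d}\|M-I\|_F^2+2\lambda g_*\bar g-\lambda g_*^2 .$$
The second term of (3) equals this expression plus
$$L\log2+\frac L2\|\bar u\|^2+L\sum_{i,j}\mu_i\mu_jB(u_i,u_j).$$
Both marginals of $P$ are $\mu$, so the first term of (3) equals
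$$\sum_{i,j} P_{ij}A(u_i,u_j)+\ell(-s)-2\lambda g_*\bar g+2\lambda g_*^2.$$
On adding, the terms in $\bar g$ cancel and the constants sum to $\mathcal L_0$. ∎

**Lemma S2.** *Let $x,y\in\mathbb R^d$ have norms $\alpha,\beta$. Then*
$$B(x,y)\ge\frac12\Big(\frac{\alpha^2\beta^2}{\alpha^2\beta^2+\pi^2}\Big)^2K(e(x),e(y)),\tag{S2}$$
$$\omega(\alpha-r)+\omega(\beta-r)+\|e(x)-e(y)\|^2\lesssim A(x,y).\tag{S3}$$
*In particular, all four terms of (S1) are nonnegative.*

*Proof.* Let $t=\langle e(x),e(y)\rangle$. Lemma S4(b) gives $B(x,y)\ge h(\alpha\beta t)-t^2h(\alpha\beta)$. Lemma S4(a) then gives (S2).

For (S3), define on $[0,\infty)$
$$F(v)=\ell(-v)-\ell(-s)+2\lambda g_*(G(v)-g_*).$$
For $v>0$ we have $F'(v)=G'(v)\big(2\lambda g_*-\psi(v)\big)$, with $\psi$ as in Lemma S4(d). The choice of $s$ gives $\psi(s)=4g_*/(e^s-1)=2\lambda g_*$. Since $G'>0$ and $\psi'<0$, the function $F$ is nonnegative, vanishes only at $s$, and has $F''(s)>0$.

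Convexity of $\ell$ gives
$$A(x,y)\ge A_0(\alpha,\beta)+\sigma(-\alpha\beta)\,\alpha\beta\,(1-t),\tag{S4}$$
where
$$\begin{aligned}A_0(\alpha,\beta)&=\ell(-\alpha\beta)-\ell(-s)+\lambda g_*\big(G(\alpha^2)+G(\beta^2)-2g_*\big)\\&=F(\alpha\beta)+\lambda g_*\big(G(\alpha^2)+G(\beta^2)-2G(\alpha\beta)\big).\end{aligned}$$
The function $A_0$ is continuous on $[0,\infty)^2$ and depends only on $\lambda$. We use three of its properties.

- By Lemma S4(c), the last bracket is nonnegative and vanishes only if $\alpha=\beta$. So $A_0>0$ away from $(r,r)$.
- Near $(r,r)$, write $\alpha=re^{v+w}$ and $\beta=re^{v-w}$. Then $F(\alpha\beta)\gtrsim v^2$, and the bracket is $\gtrsim w^2$ by Lemma S4(c).
- Since $G(\alpha^2)\ge\alpha/\sqrt2-1$, the first formula gives $A_0\gtrsim\alpha+\beta$ when $\alpha+\beta$ is large.

Compactness of the remaining region now gives $A_0\gtrsim\omega(\alpha-r)+\omega(\beta-r)$.

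It remains to bound $\|e(x)-e(y)\|^2=2(1-t)\le4$. If $\alpha,\beta\in[r/2,2r]$, the last term of (S4) is $\gtrsim1-t$. Otherwise $A_0\gtrsim1$. ∎

### B.3 From an embedding to a partition: proof of Theorem 2(a)

Let $\varepsilon=\mathcal E(U)$ and $M=M(U)$. By (S1) and (S3),
$$\sum_i\mu_i\,\omega(\|u_i\|-r)+\sum_{i,j}P_{ij}\|e_i-e_j\|^2+\frac1d\|M-I\|_F^2+d\|\bar u\|^2\lesssim\varepsilon.\tag{S5}$$
Let $\mathcal R=\{i:r/2\le\|u_i\|\le2r\}$. For $i\in\mathcal R$ we have $1\lesssim g_i\lesssim1$ and $(g_i-g_*)^2\lesssim\omega(\|u_i\|-r)$. For $i\notin\mathcal R$ we have $1+g_i\le 1+\|u_i\|\lesssim\omega(\|u_i\|-r)$. Hence
$$\sum_{i\in\mathcal R}\mu_i(g_i/g_*-1)^2+\sum_{i\notin\mathcal R}\mu_i(1+g_i)\lesssim\varepsilon.\tag{S6}$$

**Finding the basis.** Let $\nu$ be the measure on the sphere which gives mass $d\mu_ig_i/g_*$ to $e_i$ for each $i\in\mathcal R$. Put $N=\int xx^T\,d\nu$. Then $0\preceq N\preceq M$, so $\operatorname{tr}N^2\le\operatorname{tr}M^2$. By (S6), $\operatorname{tr}(M-N)\lesssim d\varepsilon$. Therefore
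$$\|N-I\|_F^2\le\|M-I\|_F^2+2\operatorname{tr}(M-N)\lesssim d\varepsilon.\tag{S7}$$
By (S2) and (S1),
$$\iint K\,d\nu\,d\nu\lesssim d^2\sum_{i,j}\mu_i\mu_jB(u_i,u_j)\le\frac{d^2\varepsilon}L\lesssim d\varepsilon .$$
Lemma S5 gives an orthonormal basis with $\int\min_aD(x,f_a)^2\,d\nu\lesssim d\varepsilon$.

Let $c(i)$ maximize $\langle e_i,f_b\rangle$ over $b\in[\pm d]$. This maximum is nonnegative, so $\|e_i-f_{c(i)}\|^2\le2D(e_i,f_{c(i)})^2$. Using (S6) for the nodes outside $\mathcal R$, we get
$$\sum_i\mu_i\|e_i-f_{c(i)}\|^2\le 2\sum_i\mu_iD(e_i,f_{c(i)})^2\lesssim\varepsilon.\tag{S8}$$
Since $\|u_i-rf_{c(i)}\|\le\big|\|u_i\|-r\big|+r\|e_i-f_{c(i)}\|$, it follows that
$$\sum_i\mu_i\,\omega(\|u_i-rf_{c(i)}\|)\lesssim\varepsilon.\tag{S9}$$
We now bound the three terms of $\Phi(c)$.

**The cut.** If $c(i)\ne c(j)$, then
$$2\le\|f_{c(i)}-f_{c(j)}\|^2\le3\big(\|f_{c(i)}-e_i\|^2+\|e_i-e_j\|^2+\|e_j-f_{c(j)}\|^2\big).$$
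Summing against $P$ and using (S5) and (S8) gives $\mathrm{cut}(c)\lesssim\varepsilon$.

**Balance between axes.** Let $\mathcal R_a=\{i\in\mathcal R:|c(i)|=a\}$ and $N_{aa}=f_a^TNf_a$. Then $N_{aa}-dm_a=X_a+Y_a$, where
$$X_a=d\sum_{i\in\mathcal R_a}\mu_i\Big(\frac{g_i}{g_*}-1\Big),$$
$$Y_a=d\sum_{i\in\mathcal R}\mu_i\frac{g_i}{g_*}\big(\langle e_i,f_a\rangle^2-\mathbf 1\{|c(i)|=a\}\big)-d\,\mu\{i\notin\mathcal R:|c(i)|=a\}.$$
For each $i$,
$$\sum_a\big|\langle e_i,f_a\rangle^2-\mathbf 1\{|c(i)|=a\}\big|=2D(e_i,f_{c(i)})^2.$$
So (S6) and (S8) give $\sum_a|Y_a|\lesssim d\varepsilon$.

Put $Z_a=d\sum_{i\in\mathcal R_a}\mu_i(g_i/g_*-1)^2$, so that $\sum_aZ_a\lesssim d\varepsilon$ by (S6). With $y_a=|dm_a-1|$, the Cauchy–Schwarz inequality gives
$$|X_a|\le\sqrt{(1+y_a)Z_a}\le\sqrt{Z_a}+(y_a+Z_a)/2 .$$
Hence $y_a\le2|N_{aa}-1|+2|Y_a|+2\sqrt{Z_a}+Z_a$, and so
$$\omega(y_a)\lesssim(N_{aa}-1)^2+|Y_a|+Z_a.$$
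Summing over $a$ and using (S7) gives $d^{-1}\sum_a\omega(y_a)\lesssim\varepsilon$.

**Balance between signs.** We always have $\sum_a\Delta_a^2\le1$, so assume $\varepsilon\le1$. Since $|t|\le\omega(t)+\sqrt{\omega(t)}$, (S9) gives $\sum_i\mu_i\|u_i-rf_{c(i)}\|\lesssim\sqrt\varepsilon$. Thus, by (S5),
$$r\Big(\sum_a\Delta_a^2\Big)^{1/2}=\Big\|\sum_i\mu_i\,rf_{c(i)}\Big\|\le\|\bar u\|+\sum_i\mu_i\|u_i-rf_{c(i)}\|\lesssim\sqrt\varepsilon .$$
This completes the proof. ∎

### B.4 From a partition to an embedding: proof of Theorem 2(b)

Let $\varphi=\Phi(c)$ and fix an orthonormal basis. Call the axis $a$ *heavy* if $m_a>2/d$. A heavy axis has $m_a\le2\omega(dm_a-1)/d$, so the heavy axes have total volume at most $2\varphi$.

Set $w_i=0$ if $|c(i)|$ is heavy, and $w_i=rf_{c(i)}$ otherwise. Let $U_0$ have rows $w_i$, and put $\bar w=\sum_i\mu_iw_i$. We evaluate (S1) at $U_0$.

- All values $B(w_i,w_j)$ vanish.
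- We have $A(w_i,w_j)=0$ when $w_i=w_j\neq0$. The remaining pairs have $P$-mass at most $3\varphi$, and on them $A\lesssim1$.
- The matrix $M(U_0)$ is diagonal in the chosen basis, with entries $0$ on heavy axes and $dm_a$ on the others. So $\|M(U_0)-I\|_F^2\le d\varphi$.

Therefore
$$\mathcal E(U_0)-\tfrac L2\|\bar w\|^2\lesssim\varphi.\tag{S10}$$

The term $\frac L2\|\bar w\|^2$ could be of order $d\varphi$, so we remove it by setting $u_i=w_i-\bar w$. These rows have norm at most $2r$. Write $\langle u_i,u_j\rangle=t_{ij}+\xi_{ij}$, where
$$t_{ij}=\langle w_i,w_j\rangle\in\{0,\pm s\},\qquad\xi_{ij}=\|\bar w\|^2-\langle\bar w,w_i+w_j\rangle .$$
Every axis in use has volume at most $2/d$. Hence
$$\|\bar w\|^2\le s\min\{\varphi,2/d\},\qquad\sum_i\mu_i\langle\bar w,w_i\rangle^2\le\frac{2s}d\|\bar w\|^2 .$$
It follows that $\mathbb E\xi=-\|\bar w\|^2$ and $\mathbb E\xi^2\lesssim\varphi/d$, under both $P$ and $\mu\otimes\mu$. Also $|\xi|\le3s$.

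Since $\bar u=0$, Taylor's theorem gives
$$\mathcal L(U)-\Big(\mathcal L(U_0)-\tfrac L2\|\bar w\|^2\Big)\le-\mathbb E_P[\sigma(-t)\xi]+L\,\mathbb E_{\mu\otimes\mu}[h'(t)\xi]+\tfrac18\big(\mathbb E_P\xi^2+L\,\mathbb E_{\mu\otimes\mu}\xi^2\big).$$
The last term is $\lesssim(1+L)\varphi/d\lesssim\varphi$.

In the first term, $t=s$ outside a set of $P$-mass at most $3\varphi$. So that term is at most $\sigma(-s)\|\bar w\|^2+9s\varphi\lesssim\varphi$.

For the middle term, $h'(t)=t\,h'(s)/s$ on $\{0,\pm s\}$. By Jensen's inequality,
$$\mathbb E_{\mu\otimes\mu}[t\xi]=\|\bar w\|^4-2\sum_i\mu_i\langle\bar w,w_i\rangle^2\le0 .$$
Together with (S10), this gives $\mathcal E(U)\lesssim\varphi$. ∎

### B.5 Stationary points and $k$-means: proof of Theorem 3

We use two direct consequences of (1). First,
$$|\Phi(c)-\Phi(c')|\le10\,\mu(c\neq c').\tag{S11}$$
Second, if $\Phi(c)\le1/(16d^2)$, then $|dm_a-1|\le1/4$ and $|\Delta_a|\le1/(4d)$ for all $a$. Hence
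$$\Phi(c)\le\frac1{16d^2}\quad\Longrightarrow\quad\frac1{4d}\le\mu(c=b)\le\frac3{4d}\ \text{ for all }b\in[\pm d].\tag{S12}$$

**Bounded rows.** Fix $i$ and write $t_j=\langle u_i,u_j\rangle$. The equation $\langle u_i,\nabla_{u_i}\mathcal L\rangle=0$ gives
$$L\sum_j\mu_j\,t_j\sigma(t_j)=\sum_j\frac{P_{ij}}{\mu_i}\,t_j\sigma(-t_j)\le1 .$$
Convexity of $h$ gives $t\sigma(t)=t/2+th'(t)\ge t/2+h(t)$. Since $B\ge0$, we obtain
$$1\ge-\frac L2\|u_i\|\,\|\bar u\|+\lambda g_*\,g_i\,e_i^TM(U)e_i .$$
By (S1), $\frac L2\|\bar u\|\le\sqrt{\lambda\varepsilon_0/2}$, and $\|M(U)-I\|_F\le1/2$ if $\varepsilon_0$ is small. Also $g_i\ge\|u_i\|/\sqrt2-1$. For small $\varepsilon_0$, the display therefore forces $\|u_i\|\lesssim1$. The mean square bound now follows from (S9).

**Clustering.** This step follows the argument of Lei and Rinaldo (2015). Let $Q=\sum_i\mu_i\|u_i-rf_{c(i)}\|^2$. The $k$-means solution has objective at most $2Q$, so its centers satisfy
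$$\sum_i\mu_i\|x_{\hat c(i)}-rf_{c(i)}\|^2\le6Q.$$
The set $S=\{i:\|x_{\hat c(i)}-rf_{c(i)}\|\ge r/2\}$ therefore has volume at most $24Q/s\lesssim\mathcal E(U)$.

For small $\varepsilon_0$, (S12) shows that no class of $c$ lies inside $S$. Each of the $2d$ disjoint open balls of radius $r/2$ around the points $rf_b$ thus contains a center, and hence exactly one. Name that center $b$. Then $\hat c=c$ outside $S$, and (S11) finishes the proof. ∎

## C Proof of Theorem 4 and the results of Section 4

### C.1 Guarantees for community detection

**Lemma S3.** *Let $z$ label a $(\gamma,\eta)$-cohesive partition into $\kappa$ communities, and let $c$ be any labeling. Let $b(k)$ be a label of $c$ with the largest volume in $\mathcal C_k$, and put $X=\mu\{i:c(i)\ne b(z(i))\}$. Then*
$$X\le\mathrm{cut}(c)/\gamma+2\eta.$$
*Suppose further that $c$ has $\kappa$ labels, that at most $\chi\kappa$ of them have volume below $1/(2\kappa)$, and that all communities have volume at most $2/\kappa$. Then $\mathrm{err}(c,z)\le5X+2\chi$.*

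*Proof.* List the intersections of $\mathcal C_k$ with the classes of $c$ in decreasing order of volume. Let $X_k$ be the total volume of all but the first, so that $X=\sum_kX_k$. Let $S_k$ be the union of those in even positions. Both $S_k$ and $\mathcal C_k\setminus S_k$ have volume at least $X_k/2$. By (2),
$$\mathrm{cut}(c)\ge2\sum_kP\big(S_k\times(\mathcal C_k\setminus S_k)\big)\ge\gamma(X-2\eta).$$

For the second claim, the labels outside the image of $b$ have total volume at most $X$. Their number $j$ is therefore at most $2\kappa X+\chi\kappa$. Changing $b$ on $j$ communities makes it a bijection, so $\mathrm{err}(c,z)\le X+2j/\kappa$. ∎

**Proof of Theorem 4.** Theorem 2 gives $\Phi(c)\lesssim\mathcal E(U^*)\lesssim\Phi^*$. Part (a) then follows from Lemma S3.

For (b), we have $\Phi^*\le\varphi$. If $\varepsilon_1$ is small, Theorem 3 applies and gives $\Phi(\hat c)\lesssim\varphi$. Decreasing $\varepsilon_1$ if needed, (S12) applies to both $z$ and $\hat c$. Now use Lemma S3 for $\hat c$, with $\chi=0$.

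For (c), name the communities $1,\dots,d$, so that $\Phi^*\le\Phi(z)=\mathrm{cut}(z)+1/d$. We have $\mathrm{cut}(|c|)\le\Phi(c)$. Each axis with $m_a<1/(2d)$ contributes at least $1/(4d)$ to $\Phi(c)$. Now use Lemma S3 for $|c|$, with $\chi=4\Phi(c)$. ∎

### C.2 Proof of Proposition 5

(a) The graph has $4t^{10}$ edges within the tori and $t^4$ between them, and the volumes are equal. So $\varphi\le t^{-6}$. A set $S$ containing at most half the sites of a square grid of side $t^5$ has at least $|S|/t^5$ boundary edges (Bollobás and Leader, 1991). All degrees are at most five, so the partition is $(t^{-5}/5,0)$-cohesive. Theorem 4(b) gives error $O(1/t)$.

(b) The eigenvalues of the normalized Laplacian are the min-max values of
$$\frac{\sum_{\{i,j\}\in E}(f(i)-f(j))^2}{\sum_i\deg(i)f(i)^2}.$$
The swap of the two tori is an automorphism, so each eigenspace splits into even and odd parts.

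Let $f$ be odd. Tile one torus by squares of side $t^3$, each containing one site $o$ joined to its copy. Any site $x$ is connected to $o$ by a path of length at most $2t^3$ inside its square. Hence
$$f(x)^2\le2f(o)^2+4t^3\sum_{\{i,j\}\text{ in the square}}(f(i)-f(j))^2.$$
The edge from $o$ to its copy contributes $4f(o)^2$ to the numerator. Summing over the $t^6$ sites of each square shows that the quotient is at least $1/(20t^9)$.

Now take $K$ even tent functions of the first coordinate, of width of order $t^5/K$, with disjoint and nonadjacent supports. On their span the quotient is $O(K^2/t^{10})=o(t^{-9})$. So for large $t$ the bottom $K$ eigenvectors are all even. The two copies of each site have equal rows and equal volumes, and exactly one of them is misclassified. ∎

### C.3 Proof of Corollary 6

For $x>1$, let $\vartheta(x)$ be the positive solution of $\vartheta=1-e^{-x\vartheta}$. Put $\zeta(x)=\frac x2\big(1-(1-\vartheta(x))^2\big)$, which is continuous and strictly increasing. We use two known facts, each of which holds with probability tending to one.

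* The graph has a unique component $H$ of linear size, with $(\zeta(\tilde p+(\kappa-1)\tilde q)+o(1))n$ edges. The subgraph induced by block $k$ has a unique component $H_k$ of linear size, with $(\zeta(\tilde p)+o(1))n/\kappa$ edges (Bollobás et al., 2007).
* For every $\epsilon>0$ there is $\beta>0$, depending only on $\epsilon,\tilde p,\kappa$, such that every division of $H_k$ into two sets of at least $\epsilon n$ nodes is crossed by at least $\beta n$ edges (Luczak and McDiarmid, 2001).

Each $H_k$ lies in $H$. Put
$$\tau=2\Big(1-\frac{\zeta(\tilde p)}{\zeta(\tilde p+(\kappa-1)\tilde q)}\Big),$$
which tends to zero with $\tilde q$. With probability tending to one, each $H_k$ contains at least a fraction $(1-\tau)/\kappa$ of the edges of $H$. Let $\mathcal C_k$ be the part of block $k$ in $H$. Then $\mathrm{cut}(z)\le\tau$ and $\sum_k|\mu(\mathcal C_k)-1/\kappa|\le2\tau$. Hence $\Phi(z)\le5\tau$.

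Fix $\eta\in(0,1)$, and take $\tilde q\le1/\kappa$ small enough that $\tau\le\eta/(4\kappa)$. To check (2), we may assume that both $S$ and $\mathcal C_k\setminus S$ have volume above $\eta\mu(\mathcal C_k)\ge\eta/(2\kappa)$. The edges of $H_k$ then contribute at least $\eta/(4\kappa)$ to each of these volumes.

With probability tending to one, the sum of squared degrees within a block is $O(n)$. By Cauchy–Schwarz, both sets contain at least $\epsilon n$ nodes of $H_k$, for some $\epsilon=\epsilon(\eta,\tilde p,\kappa)>0$. At least $\beta n$ edges join them, and $H$ has at most $(\tilde p+1)n$ edges. So the partition is $(\gamma,\eta)$-cohesive for some $\gamma>0$ which does not depend on $\tilde q$.

For small $\tilde q$, Theorem 4(b) now gives error $\lesssim\tau/\gamma+\eta$. Choose first $\eta$ and then $q_0$ small. ∎

### C.4 Proof of Corollary 7

Fix $\delta>0$. One can delete $\delta n$ edges from a planar graph of bounded degree so that the remaining components have size bounded independently of $n$ (Lipton and Tarjan, 1980). Assign these components in turn to the class of least current volume. The $2d$ volumes then differ by $O(1/n)$. There are at least $n/2$ edges, so $\Phi^*\le2\delta+o(1)$.

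Hence $\Phi^*\to0$. By Theorems 2 and 3, the rows of a minimizer approach the points $rf_{c(i)}$ in mean square, and the class volumes tend to $1/(2d)$. ∎

### C.5 Proof of Proposition 8

Let $\mu'$ be uniform on the nodes, and let $P'$ be uniform on ordered pairs in a common block. Put $\bar P=\theta P'+(1-\theta)\mu'\otimes\mu'$. Bernstein's inequality and a union bound over the $4^n$ pairs of sets give
$$\max_{S,T}|P(S\times T)-\bar P(S\times T)|\to0$$
in probability, because $n^2\rho_n\gg n$. Taking $T=\mathcal V$ shows that $\mu-\mu'\to0$ in total variation.

Let $\bar{\mathcal L}$ be the loss (3) for $\bar P$. Divide the ball of radius $R$ into finitely many cells of small diameter, and round each row to a fixed point of its cell. This changes both losses by a uniformly small amount. The rounded losses are fixed linear combinations of masses of product sets. Hence $\mathcal L-\bar{\mathcal L}\to0$ in probability, uniformly over embeddings with rows of norm at most $R$.

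Let $\mathcal L'$, $\mathcal L_0'$ and $\mathcal E'$ refer to the pair $(P',L')$, and let $\bar u=\frac1n\sum_iu_i$. Since $\ell(-t)=\ell(t)-t$,
$$\bar{\mathcal L}(U)=\theta\mathcal L'(U)-(1-\theta)\|\bar u\|^2 .$$
By (S1), $\|\bar u\|^2\le2\mathcal E'(U)/L'$. Therefore
$$\bar{\mathcal L}(U)-\theta\mathcal L_0'\ge\theta\,\frac{L-1+\theta}{L+1-\theta}\,\mathcal E'(U),$$
and the coefficient on the right is positive. The left side vanishes when $\kappa/(2d)$ blocks are placed at each of the points $r'f_b$. It follows that $\mathcal E'(U^*)\to0$ in probability.

Apply Theorem 2(a) to $(P',L')$. As the rows are bounded, they approach the points $r'f_{c(i)}$ in mean square. The $P'$-cut of $c$ tends to zero, and its class volumes tend to $1/(2d)$. The blocks are $(1/2,0)$-cohesive for $P'$, so Lemma S3 gives $c=b\circ z$ outside $o_p(n)$ nodes. The class volumes force $b$ to be $\frac\kappa{2d}$-to-one with probability tending to one. ∎

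## D Intermediate results

### D.1 Inequalities for the logistic function

**Lemma S4.**

*(a) For $v\ge0$ and $|t|\le1$,*
$$h(vt)-t^2h(v)\ge\frac12\Big(\frac{v^2}{v^2+\pi^2}\Big)^2t^2(1-t^2).$$
*In particular, $G(v)/v$ is nonincreasing on $(0,\infty)$.*

*(b) For $\alpha,\beta\ge0$, we have $h(\alpha\beta)\ge G(\alpha^2)G(\beta^2)$.*

*(c) The function $w\mapsto G(e^w)$ has a strictly positive second derivative.*

*(d) The function $\psi(v)=\sigma(-v)/G'(v)$ equals $4G(v)/(e^v-1)$, and $\psi'<0$ on $(0,\infty)$.*

*Proof.* (a) The product formula for $\cosh$ gives
$$H(x):=h(\sqrt x)=\sum_{k\ge1\text{ odd}}\log\Big(1+\frac{x}{k^2\pi^2}\Big).$$
Thus $H(0)=0$ and $H''\le-(v^2+\pi^2)^{-2}$ on $[0,v^2]$. The claim is the strong concavity inequality at the point $t^2v^2$ of this interval.

(b) We may assume $\alpha,\beta>0$, and it suffices to show that $w\mapsto\log h(e^w)$ is concave. Its derivative is $x\tanh x/\log\cosh x$, evaluated at $x=e^w/2$. The numerator and denominator vanish at zero. The ratio of their derivatives is $1+2x/\sinh(2x)$, which is decreasing. By the monotone form of l'Hôpital's rule, the ratio itself is decreasing.

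(c) We have $G'(v)=\tanh(v/2)/(4G(v))$. At $v=e^w$, the first derivative of $G(e^w)$ is therefore
$$\tfrac14\tanh(v/2)\cdot\frac v{G(v)}.$$
Both factors are positive. The first has a positive derivative, and the second is nondecreasing by (a).

(d) The formula follows from $\sigma(-v)/\tanh(v/2)=1/(e^v-1)$. Write
$$\psi(v)=4\cdot\frac{G(v)}v\cdot\frac v{e^v-1}.$$
Both fractions are positive. The first is nonincreasing, and the second has a negative derivative. ∎

### D.2 Stability of orthonormal bases

**Lemma S5.** *Let $\nu$ be a finitely supported nonnegative measure on the unit sphere of $\mathbb R^d$. Put*
$$N=\int xx^T\,d\nu(x),\qquad\Gamma=\|N-I\|_F^2+\iint K\,d\nu\,d\nu.$$
*There is an orthonormal basis $f_1,\dots,f_d$ such that*
$$\int\min_aD(x,f_a)^2\,d\nu(x)\le C\,\Gamma,$$
*where $C$ is an absolute constant.*

*Proof.* All distances and closed balls below refer to $D$.

**Step 1: most points are good.** Let $k(x)=\int K(x,y)\,d\nu(y)$. Call a point of the support *good* if $k(x)\le1/1000$ and $|x^TNx-1|\le1/2$. By Markov's inequality, the first condition fails on mass at most $1000\Gamma$.

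For the second condition, let $J$ be the positive part of the matrix $|N-I|-I/4$. If $|x^T(N-I)x|>1/2$, then $x^TJx>1/4$. Writing $\xi_j$ for the eigenvalues of $|N-I|$, we have
$$\int x^TJx\,d\nu=\operatorname{tr}(NJ)\le\sum_j(1+\xi_j)(\xi_j-\tfrac14)_+\le5\sum_j\xi_j^2\le5\Gamma .$$
So the points which are not good have total mass at most $1020\Gamma$.

For a good point $x$,
$$\tfrac12\le x^TNx=\int\big(1-D(x,y)^2\big)\,d\nu(y)\le\nu\{y:D(x,y)\le\tfrac1{10}\}+100\,k(x).$$
Thus the ball of radius $1/10$ around $x$ has mass at least $1/4$.

**Step 2: the good points form separated clusters.** Choose a maximal set of good points $y_1,\dots,y_m$ with pairwise distances above $1/2$. If $m=0$, any basis works by Step 1. Let $S_a$ be the ball of radius $1/5$ around $y_a$. Each such ball has diameter at most $2/5$, and distinct balls are at distance at least $1/10$.

These balls contain every good point $x$. Indeed, by maximality $D(x,y_a)\le1/2$ for some $a$. Suppose that $D(x,y_a)>1/5$. Every $y$ within $1/10$ of $y_a$ then has $D(x,y)\in[1/10,3/5]$, so $K(x,y)\ge1/200$. This gives $k(x)\ge1/800$, a contradiction.

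**Step 3: the clusters are thin and nearly orthogonal.** Let $N_a=\int_{S_a}xx^T\,d\nu$, with largest eigenvalue $\vartheta_a$ and corresponding unit eigenvector $v_a$. We have $\nu(S_a)\ge1/4$ and
$$\tfrac{24}{25}\,\nu(S_a)\le y_a^TN_ay_a\le\min\{\vartheta_a,\tfrac32\}.$$
Hence $\nu(S_a)\le2$ and $\vartheta_a\ge1/5$.

Since $\operatorname{tr}N_a^2\le\vartheta_a\operatorname{tr}N_a$,
$$\int_{S_a}D(x,v_a)^2\,d\nu=\operatorname{tr}N_a-\vartheta_a\le\frac{(\operatorname{tr}N_a)^2-\operatorname{tr}N_a^2}{\operatorname{tr}N_a}=\frac1{\nu(S_a)}\iint_{S_a\times S_a}D^2\,d\nu\,d\nu .$$
On $S_a\times S_a$ we have $D^2\le\frac{25}{21}K$. Summing over $a$ gives
$$\sum_a\int_{S_a}D(x,v_a)^2\,d\nu\le5\Gamma.\tag{S13}$$

For $a\ne b$, the inequalities $N_a\succeq\vartheta_av_av_a^T$ and $N_b\succeq\vartheta_bv_bv_b^T$ give
$$\tfrac1{25}\langle v_a,v_b\rangle^2\le\operatorname{tr}(N_aN_b)=\iint_{S_a\times S_b}(1-D^2)\,d\nu\,d\nu\le100\iint_{S_a\times S_b}K\,d\nu\,d\nu .$$
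So the Gram matrix $Q$ of the $v_a$ satisfies $\|Q-I_m\|_F^2\le2500\Gamma$.

**Step 4: orthogonalization.** If $m>d$, then $Q$ has at least $m-d$ zero eigenvalues, so $m-d\le2500\Gamma$. In that case we discard $m-d$ clusters, of total mass at most $5000\Gamma$. The bound on the Gram matrix persists, so we may assume $m\le d$.

The matrix with columns $v_a$ has a polar decomposition $OQ^{1/2}$, where $O$ has orthonormal columns $f_1,\dots,f_m$. Then
$$\sum_aD(v_a,f_a)^2\le\sum_a\|v_a-f_a\|^2=\|Q^{1/2}-I_m\|_F^2\le\|Q-I_m\|_F^2\le2500\Gamma.\tag{S14}$$
Complete the $f_a$ to an orthonormal basis.

On $S_a$ we use $D(x,f_a)^2\le2D(x,v_a)^2+2D(v_a,f_a)^2$. By (S13), (S14) and $\nu(S_a)\le2$, the retained clusters contribute at most $10\Gamma+10000\Gamma$ to the integral. The remaining points have mass at most $6020\Gamma$, and $D\le1$ there. ∎
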